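\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{STEP.#1}\ }

\begin{document}

\begin{center}
{\Large\bf Zeros of reachable states for linear degenerate\\[2pt] parabolic problems with bilinear control}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We count the zeros of the final state of the problem
$$
\left\{\begin{array}{ll}
v_t-(a(x)v_x)_x=\alpha(t,x)v & \mbox{in } Q_T=(0,T)\times(-1,1)\\[1ex]
a(x)v_x(t,x)|_{x=\pm1}=0 & t\in(0,T)\\[1ex]
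v(0,x)=v_0(x) & x\in(-1,1),
\end{array}\right.
$$
where $\alpha\in L^\infty(Q_T)$, and $a\in C([-1,1])$ is positive in $(-1,1)$ but may vanish at $\pm1$. Let $A(x)=\int_0^x ds/a(s)$. Cannarsa and Floridia assumed $A\in L^1(-1,1)$ in order to obtain a compact embedding. We prove that this condition is necessary and sufficient for all states reached from nonzero bounded data to have finitely many zeros. When it holds, $k$ zeros at time $T$ force
$\|v(T)\|_{L^1}\le Ce^{-(1-\eps)\lambda_{k+1}T}\|v_0\|_{L^\infty}$.
Here $\lambda_{k+1}$ is the $(k+1)$-th eigenvalue of the uncontrolled problem, and $C$ depends only on $a,T,\eps$ and $\|\alpha\|_\infty$. Under the same condition, data in $L^2$ have a waiting time $T_*\in[0,\infty]$. After $T_*$ every nonzero solution has finitely many zeros. Before $T_*$ a generic datum keeps infinitely many changes of sign under every bounded control. We compute $T_*$ from $A$ up to a factor of two. If $T_*=0$, as in the Budyko--Sellers model, the rate $\lambda_{k+1}$ is optimal.
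\end{abstract}

\section{Introduction}

\subsection*{Motivation}

In the Budyko--Sellers climate model the zonal mean of the temperature diffuses according to the operator $((1-x^2)u_x)_x$, where $x$ is the sine of the latitude. If the radiation balance is a Lipschitz function of the temperature, the difference $v$ of two solutions satisfies
$$v_t-\big((1-x^2)v_x\big)_x=\alpha(t,x)v,$$
with a coefficient $\alpha$ that is bounded and in general not continuous. The zeros of $v(T,\cdot)$ are the latitudes at which the two climates agree.

The same equation, with a general degenerate coefficient $a$ in place of $1-x^2$, is a control system in which $\alpha$ is the input. Cannarsa and Floridia \cite{CF} steer it close to nonnegative targets, from initial states that may change sign infinitely often. Closeness in $L^2$ says nothing about the zeros of the state that is actually reached. Since diffusion is weak near the poles $x=\pm1$, infinitely many zeros might survive there.

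We therefore ask: \emph{can infinitely many changes of sign be removed in finite time, how long does this take, and how many zeros can be left?}

\subsection*{Problem formulation}

We write $I=(-1,1)$, $\|\cdot\|_p$ for the norm of $L^p(I)$, and $\|\cdot\|=\|\cdot\|_2$. Data and controls are real. We deal with the problem
\begin{equation}\label{P}
\left\{\begin{array}{ll}
v_t-(a(x)v_x)_x=\alpha(t,x)v & \mbox{in } Q_T=(0,T)\times I\\[1ex]
a(x)v_x(t,x)|_{x=\pm1}=0 & t\in(0,T)\\[1ex]
v(0,x)=v_0(x) & x\in I
\end{array}\right.
\end{equation}
under the standing assumptions
\begin{enumerate}
\item $v_0\in L^2(I)$;
\item $\alpha\in L^\infty(Q_T)$, and $M$ denotes a bound for $|\alpha|$;
\item $a\in C([-1,1])$ and $a>0$ in $I$.
\end{enumerate}
The following condition is assumed only where we say so:
\begin{equation}\label{H}\tag{H}
A\in L^1(I),\qquad\mbox{where } A(x)=\int_0^x\frac{ds}{a(s)}.
\end{equation}

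\begin{remark}\
\begin{enumerate}
\item The coefficients of \cite{CF} are those $a\in C^1([-1,1])$ that satisfy assumption 3, vanish at $\pm1$ and satisfy \eqref{H}.
\item By Fubini's theorem, \eqref{H} means that $\int_I(1-|x|)\,dx/a(x)<\infty$. In Feller's terminology \cite{Fe}, each pole is then an entrance or a regular boundary.
\item In \cite{CF} condition \eqref{H} serves to make the spectrum discrete. For that purpose it is more than is needed, since the exact criterion is $(1-|x|)A(x)\to0$ as $|x|\to1$ (see \cite{KK}).
\end{enumerate}
\end{remark}

Under \eqref{H} we denote by $0=\lambda_1<\lambda_2<\dots$ the eigenvalues of $-(au_x)_x$ with the boundary conditions of \eqref{P}, and by $\omega_k$ the eigenfunctions, with $\|\omega_k\|=1$. They are bounded (Proposition \ref{free}).

\begin{definition}
For $f\in C(I)$ we let $z(f)$ be the number, possibly infinite, of distinct zeros of $f$ in $I$. We say that $f$ \emph{oscillates at a pole} if it takes both signs in every neighborhood of $1$, or in every neighborhood of $-1$.
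\end{definition}

\subsection*{Main results}

For bounded data, \eqref{H} decides the first part of the question.

\begin{theorem}\label{T1}\
\begin{enumerate}
\item[(a)] If \eqref{H} holds, then $z(v(T))<\infty$ for every nonzero $v_0\in L^\infty(I)$, every $T>0$ and every $\alpha\in L^\infty(Q_T)$.
\item[(b)] If \eqref{H} fails, there is a datum $v_0$ with $|v_0|=1$ a.e.\ such that $v(T)$ oscillates at a pole for every $T>0$ and every $\alpha\in L^\infty(Q_T)$.
\end{enumerate}
\end{theorem}

Part (a) comes from an estimate of Courant type. A solution that still has $k$ zeros must have decayed almost at the rate $\lambda_{k+1}$, wherever these zeros lie.

\begin{theorem}\label{T2}
Assume \eqref{H}, and let $T>0$ and $\eps\in(0,1)$. There is $C=C(a,T,\eps)$ such that, if $v_0\in L^\infty(I)$, $|\alpha|\le M$ and $z(v(T))\ge k$, then
\begin{equation}\label{main}
\|v(T)\|_1\le C\,e^{2(k+1)MT}\,e^{-(1-\eps)\lambda_{k+1}T}\,\|v_0\|_\infty .
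\end{equation}
Moreover $k/\lambda_k\to0$, so the first exponential can be omitted if $C$ is allowed to depend on $M$.
\end{theorem}

For data in $L^2(I)$, condition \eqref{H} is no longer enough. Set
$$
T_*=\limsup_{k\to\infty}\frac{\ln\|\omega_k\|_\infty}{\lambda_k},\qquad
B=\limsup_{|x|\to1}\,(1-|x|)\,|A(x)|\,\ln\frac1{1-|x|}.
$$

\begin{theorem}\label{T3}
Assume \eqref{H}.
\begin{enumerate}
\item[(a)] If $T>T_*$, then $z(v(T))<\infty$ for every nonzero $v_0\in L^2(I)$ and every $\alpha\in L^\infty(Q_T)$.
\item[(b)] If $0<T<T_*$, there is a dense $G_\delta$ set of data $v_0\in L^2(I)$ for which $v(T)$ oscillates at a pole for every $\alpha\in L^\infty(Q_T)$.
\item[(c)] $B/2\le T_*\le 2B$. Every value $T_*\in[0,\infty]$ is attained by some $a\in C^1([-1,1])$ that vanishes at $\pm1$ and satisfies \eqref{H}.
\end{enumerate}
\end{theorem}

In particular $T_*=0$ if and only if $B=0$. This is the case when $A\in L^p(I)$ for some $p>1$. We can then show that the rate in \eqref{main} is optimal. Let $N(\lambda)=\#\{k:\lambda_k\le\lambda\}$ and, for fixed $T>0$ and $M\ge0$,
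$$Z(K)=\sup\big\{z(v(T)):\ |\alpha|\le M,\ \ 0<\|v_0\|\le K\|v(T)\|\big\}.$$

\begin{theorem}\label{T4}
Assume \eqref{H} and $B=0$. For every $T>0$, $M\ge0$ and $\eps>0$, and for all sufficiently large $K$,
$$N\Big(\frac{\ln K}{T}\Big)\le Z(K)+1\le N\Big((1+\eps)\frac{\ln K}{T}\Big).$$
In particular, if $a(x)=1-x^2$, then $Z(K)\sim\sqrt{(\ln K)/T}$ as $K\to\infty$, for every fixed $T$ and $M$.
\end{theorem}

\begin{remark}
We do not treat the case $T=T_*$, and we do not claim that the dependence on $M$ in \eqref{main} is optimal.
\end{remark}

\subsection*{Mathematical motivation}

Multiplicative controllability between sign-changing states is proved in \cite{CFK} for uniformly parabolic equations and in \cite{FNT} for degenerate ones. The main theorems of both papers start from a state with finitely many changes of sign. Theorems \ref{T1} and \ref{T3} say when problem \eqref{P} enters that class.

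The fact that the number of changes of sign does not increase goes back to Sturm (see \cite{Ma,EW}). It gives no information when this number is infinite. Angenent \cite{An} proved that, for uniformly parabolic equations on a compact interval, the number of zeros becomes finite at once. This was extended to radial solutions in a ball \cite{CP} and to axisymmetric solutions on the sphere \cite{La}. For $a=1-x^2$, therefore, our contribution is the count and not the finiteness. For uniformly parabolic equations with Lipschitz leading coefficients, in any dimension, Huang and Jiang \cite{HJ} bound the nodal set at a fixed time in terms of a ratio analogous to $K$. Their theorem is an interior one and does not identify the dependence on that ratio. To our knowledge the thresholds in Theorems \ref{T1} and \ref{T3} are new, and so is the exact rate for time-dependent $\alpha$, even when $a\equiv1$.

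The proof of Theorem \ref{T2} has two parts. First we remove the control: on finitely many points, a controlled solution can be imitated by an uncontrolled one (Lemma \ref{transfer}). This rests on the total positivity of one-dimensional diffusions \cite{KM,Ka}. The comparison of determinants in Lemma \ref{minors}(a) is the analogue of \cite[Lemma 3.1]{Zh}, where Zhu uses it to prove observability for the heat equation with a bounded potential. Then we find a very small nodal domain and cut the uncontrolled solution along it. Each of the two pieces is small at one pole, and hence small in $L^1$ (Lemmas \ref{pole} and \ref{cut}).

Following nodal domains backward in time is a classical device \cite{Ma}. The power series of Section 2 belong to the theory of strings \cite{KK}, and expanding a solution in the time derivatives of its trace is the flatness method \cite{MRR}. The expression that defines $B$ also occurs in the criterion of \cite{BG} for logarithmic Sobolev inequalities.

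\section{Preliminaries}

\subsection*{Well-posedness and comparison}

Let $H^1_a$ be the space of locally absolutely continuous $u\in L^2(I)$ with $\sqrt a\,u_x\in L^2(I)$, and set
$$D(A_0)=\{u\in H^1_a:\ au_x\in H^1_0(I)\},\qquad A_0u=(au_x)_x .$$
Then $-A_0$ is the self-adjoint operator of the Dirichlet form $\int_I au_x^2$ on $H^1_a$. To see this, integrate by parts against the bounded elements of $H^1_a$, which are dense. Hence $S(t)=e^{tA_0}$ preserves positivity and constants, and is a contraction in every $L^p(I)$. We call $S(t)u_0$ a \emph{free solution}.

The solution $v(t)=U(t)v_0$ of \eqref{P} is the unique $v\in C([0,T];L^2(I))$ with
$$v(t)=S(t)v_0+\int_0^tS(t-s)\,\alpha(s)v(s)\,ds .$$
Since $\|S(t)\|_{L^2\to H^1_a}\le C(1+t^{-1/2})$, the map $U(T)$ is bounded from $L^2(I)$ to $H^1_a$. So $v(T)\in C(I)$, and $v_0\mapsto v(T,x)$ is continuous on $L^2(I)$ for each $x\in I$. We also have
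\begin{equation}\label{comp}
e^{-MT}S(T)f\le U(T)f\le e^{MT}S(T)f\qquad\mbox{for } f\ge0 .
\end{equation}
Indeed, $e^{Mt}U(t)f$ solves the equation with coefficient $\alpha+M\in[0,2M]$. By induction, the $n$-th term of its Picard series lies between $0$ and $\frac{(2Mt)^n}{n!}S(t)f$, and the term $n=0$ equals $S(t)f$.

\subsection*{Some classical results}

\noindent{\it Backward uniqueness} \cite{BT}. If $v\in H^1(t_1,T;L^2(I))\cap L^2(t_1,T;D(A_0))$ satisfies $\|v'-A_0v\|\le M\|v\|$ and $v(T)=0$, then $v\equiv0$. Our solutions have this regularity for each $t_1>0$, so $U(T)$ is injective.

\smallskip\noindent{\it Hardy's inequality} \cite{Mu}. If $x\in I$ and $g$ is locally absolutely continuous on $[x,1)$ with $g(x)=0$, then
\begin{equation}\label{hardy}
\int_x^1|g|^2\le4\sup_{x<y<1}\Big((1-y)\int_x^y\frac1a\Big)\int_x^1a|g'|^2 .
\end{equation}

\noindent{\it Green kernels} \cite[Chapter 3]{Ka}. Let $G(x,y)=f(\min\{x,y\})\,g(\max\{x,y\})$, with $f,g>0$ and $f/g$ nondecreasing. Then $\det(G(x_i,y_j))\ge0$ whenever $x_1<\dots<x_n$ and $y_1<\dots<y_n$.

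\smallskip\noindent{\it Elementary vectors} \cite{Ro}. A nonzero vector of a subspace $X\subset\R^d$ is called elementary if its support is minimal among those of the nonzero vectors of $X$. Every $\xi\in X$ is a sum of elementary vectors $e$ such that $e_l\xi_l>0$ whenever $e_l\neq0$.

\smallskip
We shall also use the following case of Hadamard's theorem.

\begin{lemma}\label{prod}
Let $f$ be entire, with nonnegative Taylor coefficients, $f(0)>0$, and $\ln f(r)=o(r)$ as $r\to+\infty$. Suppose that its zeros $-\mu_j$, listed with multiplicity, are real and negative. Then
$$\sum_j\frac1{\mu_j}=\frac{f'(0)}{f(0)},\qquad f(s)=f(0)\prod_j\Big(1+\frac s{\mu_j}\Big).$$
\end{lemma}

\begin{proof}
We have $f(s)=f(0)e^{cs}\prod_j(1+s/\mu_j)e^{-s/\mu_j}$ with $c=f'(0)/f(0)$. Thus $f'(r)/f(r)$ decreases to $c-\sum_j1/\mu_j$ as $r\to+\infty$. This limit is zero, because $\ln f$ is nondecreasing and is $o(r)$.
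\end{proof}

\subsection*{The uncontrolled problem}

In this subsection we assume \eqref{H}. Put
$$(Jg)(x)=\int_x^1\frac1{a(y)}\int_y^1g(\zeta)\,d\zeta\,dy,\qquad \phi_m^+=J^m1,\qquad \phi^+(x,s)=\sum_{m\ge0}\phi^+_m(x)\,s^m .$$
Each $\phi_m^+$ is nonnegative and nonincreasing on $(-1,1]$. By induction $\phi^+_m\le\tau^m/m!$, where $\tau(x)=\phi_1^+(x)=\int_x^1(1-y)\,dy/a(y)$. Hence $\phi^+$ is entire in $s$ and solves $(a\phi_x)_x=s\phi$, with $\phi=1$ and $a\phi_x=0$ at $x=1$. We define $\phi_m^-$ and $\phi^-$ in the same way, starting from $x=-1$.

\begin{lemma}\label{type}
The functions $\phi^\pm(\cdot,r)$ are integrable, and $\ln\|\phi^\pm(\cdot,r)\|_1=o(r)$ as $r\to+\infty$. For every $\rho>0$ the function
$$\Psi_\rho=\sum_{m\ge0}m!\,\rho^{-m}(\phi_m^++\phi_m^-)$$
is finite on $I$ and belongs to $L^1(I)$.
\end{lemma}

\begin{proof}
Let $r\ge1$, $\phi=\phi^+(\cdot,r)$ and $F(x)=\int_x^1\phi$, so that $F'=-\phi$ and $\phi'=-rF/a$. Fix $b\in(0,1)$.
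\begin{itemize}
\item On $[b,1]$ both $\phi$ and $F$ are at most $e^{r\tau(b)}$.
\item On $[-b,b]$ the function $Y=\phi+\sqrt rF$ satisfies $|Y'|\le C_b\sqrt r\,Y$.
\item On $(-1,-b]$ the function $X=F+(1+x)\phi$ satisfies $|X'|\le r\frac{1+x}{a}X$.
\end{itemize}
Gronwall's inequality gives
$$\|\phi\|_1\le(1+\sqrt r)\exp\Big(2C_b\sqrt r+r\int_{b<|x|<1}\frac{1-|x|}{a(x)}\,dx\Big).$$
The last integral tends to $0$ as $b\to1$, which proves the first claim for $\phi^+$. The case of $\phi^-$ is symmetric.

Thus $\|\phi_m^\pm\|_1r^m\le C_\eta e^{\eta r}$ for every $\eta>0$. Taking $r=m/\eta$ we get $m!\,\|\phi^\pm_m\|_1\le C_\eta(e\eta)^m$. So $\Psi_\rho$ is the sum of two monotone integrable functions.
\end{proof}

Let $E_k$ be the span of $\omega_1,\dots,\omega_k$.

\begin{proposition}\label{free}
Assume \eqref{H}.
\begin{enumerate}
\item[(a)] The eigenvalues are simple, and $\omega_k$ is a multiple of both $\phi^+(\cdot,-\lambda_k)$ and $\phi^-(\cdot,-\lambda_k)$. Moreover $\sum_{k\ge2}1/\lambda_k<\infty$, and hence $k/\lambda_k\to0$.
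\item[(b)] The map $t\mapsto S(t)$ is holomorphic in $|\arg t|<\pi/4$, with values in the bounded operators from $L^\infty(I)$ to $C([-1,1])$. If $f\in C([-1,1])$, then $S(t)f\to f$ uniformly as $t\to0^+$.
\item[(c)] Given $t>0$ and $\eta\in(0,1)$, there is $C$ with the following property. For all $k\ge1$ and $f\in L^\infty(I)$ there is $p\in E_k$ such that
$$\|S(t)f-p\|_\infty\le Ce^{-(1-\eta)\lambda_{k+1}t}\|f\|_\infty .$$
\end{enumerate}
\end{proposition}

\begin{proof}
The embedding $H^1_a\hookrightarrow L^2(I)$ is compact (see \cite{CF}, where the proof uses only \eqref{H}). So the spectrum is discrete.

\step1 Let $\Phi(s)=\int_I\phi^+(x,s)\,dx$. The expression
\begin{equation}\label{wr}
\phi^+(x,s)\int_{-1}^x\phi^-(y,s)\,dy+\phi^-(x,s)\int_x^1\phi^+(y,s)\,dy,
\end{equation}
multiplied by $s$, is the Wronskian $a(\phi^-_x\phi^+-\phi^-\phi^+_x)$. It is therefore independent of $x$. We have $|\phi^\pm(x,s)|\le\phi^\pm(x,|s|)$. By monotonicity and integrability, $(1\pm x)\phi^\pm(x,|s|)\to0$ as $x\to\mp1$. Letting $x\to-1$, we see that \eqref{wr} equals $\Phi(s)$.

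When $s\Phi(s)\ne0$, let $G_s$ be the integral operator with kernel
\begin{equation}\label{green}
G_s(x,y)=\frac{\phi^-(\min\{x,y\},s)\,\phi^+(\max\{x,y\},s)}{s\,\Phi(s)} .
\end{equation}
For bounded $f$, the function $u=G_sf$ is continuous on $[-1,1]$. It satisfies $su-(au_x)_x=f$, and $au_x=0$ at $\pm1$. An integration by parts shows that $u\in H^1_a$, so $u\in D(A_0)$. Using \eqref{wr} with $|s|$ in place of $s$, we obtain
\begin{equation}\label{res}
\|G_sf\|_\infty\le\frac{\Phi(|s|)}{|s|\,|\Phi(s)|}\,\|f\|_\infty .
\end{equation}

\step2 If $s\Phi(s)\neq0$ and $s$ is real, then $s-A_0$ has dense range, so $s$ is not an eigenvalue of $A_0$. If $s\Phi(s)=0$, then $\phi^+$ and $\phi^-$ are proportional, so $\phi^+$ is a bounded eigenfunction and $s=-\lambda_k$ for some $k$.

Let $\omega$ be any eigenfunction for this $s$. As $x\to1$, the constant $a\omega_x\phi^+-a\phi^+_x\omega$ is $o(1)+O((1-x)|\omega(x)|)$. It must vanish because $\omega\in L^2(I)$. Thus the eigenvalues are simple.

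Lemma \ref{prod} now gives $\Phi(s)=2\prod_j(1+s/\mu_j)$ with $\sum_j1/\mu_j<\infty$, and every $\lambda_k$ with $k\ge2$ is among the $\mu_j$. This proves (a).

\step3 Let $\Lambda(r)=\sum_j\min\{1,r/\mu_j\}$. By dominated convergence $\Lambda(r)=o(r)$. On the rays $\arg s=\pm3\pi/4$ we have $|1+s/\mu|\ge\max\{2^{-1/2},1-|s|/\mu\}$ for $\mu>0$. Hence $|\Phi(s)|\ge2e^{-C\Lambda(|s|)}$ there, and the constant in \eqref{res} is at most $e^{o(|s|)}$.

Let $\Gamma$ be the boundary of $\{|s|\le1\}\cup\{|\arg s|\ge3\pi/4\}$. The formula
$$S(t)=\frac1{2\pi i}\int_\Gamma e^{ts}G_s\,ds$$
holds in $L^2(I)$. By the above bound, the integral converges in the norm of operators from $L^\infty(I)$ to $C([-1,1])$, locally uniformly in $|\arg t|<\pi/4$.

The functions $g$ with $ag_x\in C_c^\infty(I)$ are dense in $C([-1,1])$, and they satisfy $\|S(t)g-g\|_\infty\le t\|A_0g\|_\infty$. This proves (b).

\step4 In (c) we may assume that $R=\lambda_{k+1}$ is large. Write $\ln^-=\max\{-\ln,0\}$. The mean of $\ln^-|1-\rho/\mu|$ over $\rho\in((1-\eta)R,R)$ is at most $C_\eta\min\{1,R/\mu\}$. This is clear for $\mu\ge2R$, and otherwise it follows from $\int_0^\infty\ln^-|1-\rho/\mu|\,d\rho=2\mu$. So there is $\rho$ in this interval such that
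$$|\Phi(-\rho+i\sigma)|\ge|\Phi(-\rho)|\ge2e^{-C_\eta\Lambda(R)}\qquad\mbox{for all }\sigma\in\R .$$

Let $\Gamma_\rho$ consist of the segment $[-\rho-i\rho,-\rho+i\rho]$ and of the parts of the two rays beyond it. The integral over $\Gamma_\rho$ gives the part of $S(t)f$ with eigenvalues $\lambda_j>\rho$. The remaining part $p$ lies in $E_k$.

On $\Gamma_\rho$ we have $\mathrm{Re}\,s\le-\rho$ and $|s|\le\sqrt2\,|\mathrm{Re}\,s|$, and the constant in \eqref{res} is at most $e^{o(|s|)}$, uniformly in $k$. Hence
$$\|S(t)f-p\|_\infty\le C(1+\rho)\,e^{-(1-\eta)\rho t}\|f\|_\infty .$$
Since $\eta$ is arbitrary, (c) follows.
\end{proof}

\section{Auxiliary lemmas and proofs of the main results}

Condition \eqref{H} is assumed in the four lemmas below.

\begin{lemma}\label{minors}\
\begin{enumerate}
\item[(a)] Let $J_1,\dots,J_n\subset I$ be disjoint intervals, numbered from left to right, and let $x_1<\dots<x_n$ be points of $I$. Put $d^0=\det(S(T)\one_{J_j}(x_i))$ and $d=\det(U(T)\one_{J_j}(x_i))$. Then
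$$0\le e^{-nMT}d^0\le d\le e^{nMT}d^0 .$$
\item[(b)] No $p\in E_k$ takes nonzero values of alternating signs at $k+1$ points $y_0<\dots<y_k$ of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal K_n$ be the closed cone of antisymmetric functions in $L^2(I^n)$ that are nonnegative on $\Delta_n=\{x_1<\dots<x_n\}$. For $s>0$ and $F\in\mathcal K_n$,
$$G_s^{\otimes n}F(x)=\int_{\Delta_n}\det\big(G_s(x_i,y_j)\big)F(y)\,dy .$$
Since \eqref{green} is a Green kernel, $G_s^{\otimes n}$ preserves $\mathcal K_n$. So does $S_n(t):=S(t)^{\otimes n}$, because $S(t)$ is the strong limit of $(\frac mtG_{m/t})^m$.

(a) Let $V(t,x)=e^{nMt}\det(U(t)\one_{J_j}(x_i))$, so that $V(0)\in\mathcal K_n$. Apply the product rule to the coefficients of $V$ in the basis $\omega_{m_1}\otimes\dots\otimes\omega_{m_n}$. This gives
$$V(t)=S_n(t)V(0)+\int_0^tS_n(t-s)\,\beta(s)V(s)\,ds,\qquad\beta(t,x)=\sum_{i=1}^n\big(\alpha(t,x_i)+M\big).$$
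The function $\beta$ is symmetric and $0\le\beta\le2nM$. Hence multiplication by $\beta$ and by $2nM-\beta$ preserves $\mathcal K_n$. The proof of \eqref{comp}, carried out in the order defined by $\mathcal K_n$, yields
$$0\le S_n(T)V(0)\le V(T)\le e^{2nMT}S_n(T)V(0)$$
almost everywhere on $\Delta_n$, and everywhere by continuity.

(b) Let $\Omega(x_1,\dots,x_k)=\det(\omega_j(x_i))$, and take $F\in\mathcal K_k$ not orthogonal to $\Omega$. As $t\to\infty$, $e^{(\lambda_1+\dots+\lambda_k)t}S_k(t)F$ tends to a nonzero multiple of $\Omega$. So $\Omega$ does not change sign on $\Delta_k$.

The $\omega_j$ have distinct eigenvalues, so they are linearly independent on every subinterval. Therefore $\Omega\ne0$ on a dense set. If $p$ alternated at $y_0,\dots,y_k$, we could move these points slightly so that $\Omega(y_1,\dots,y_k)\neq0$. Now the determinant of $p,\omega_1,\dots,\omega_k$ at $y_0,\dots,y_k$ vanishes. Its expansion along the column of $p$ consists of terms of one sign, not all zero. This is a contradiction.
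\end{proof}

The next lemma removes the control.

\begin{lemma}\label{transfer}
Let $v$ solve \eqref{P} with $v_0\in L^\infty(I)$, let $x_1<\dots<x_n$ be points of $I$, and put $\kappa=e^{nMT}$. There is a free solution $u(t)=S(t)u_0$ such that
$$\|u_0\|_\infty\le\kappa\|v_0\|_\infty,\qquad u(T,x_i)=\theta_i\,v(T,x_i),\qquad\kappa^{-1}\le\theta_i\le\kappa\quad(1\le i\le n).$$
\end{lemma}

\begin{proof}
Suppose first that $v_0=\sum_jc_j\one_{J_j}$ is a step function, with the intervals numbered from left to right. Consider the matrices with $n$ rows
$$P=\big(\,U(T)\one_{J_j}(x_i)\ \big|\ -\mathrm{Id}\,\big),\qquad P^0=\big(\,S(T)\one_{J_j}(x_i)\ \big|\ -\mathrm{Id}\,\big).$$
Both have rank $n$. By Lemma \ref{minors}(a), each $n\times n$ minor of $P^0$ is the corresponding minor of $P$ times a factor in $[\kappa^{-1},\kappa]$.

The vector $\xi=\big((c_j)_j,(v(T,x_i))_i\big)$ lies in $\ker P$. Write it as a sum of elementary vectors $e$ of $\ker P$ whose signs agree with those of $\xi$. The support of each $e$ is a minimal dependent set of columns, so it is contained in a set of $n+1$ columns of rank $n$. By Cramer's rule, $e$ is a multiple of the vector of signed $n\times n$ minors of these columns.

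Let $e^0\in\ker P^0$ be the same multiple of the corresponding vector for $P^0$. Each coordinate of $e^0$ is that of $e$ times a factor in $[\kappa^{-1},\kappa]$. The sum $\xi=\sum e$ involves no cancellation, so $\xi^0=\sum e^0$ is related to $\xi$ in the same way. Since $\xi^0\in\ker P^0$, its first block defines a step function $u_0$, and its second block is $(u(T,x_i))_i$.

For general $v_0$, take step functions that are bounded by $\|v_0\|_\infty$ and converge to $v_0$ in $L^2(I)$. Along a subsequence the corresponding $u_0$ converge weakly and the $\theta_i$ converge. The values at $(T,x_i)$ are continuous linear functionals of the data, so the conclusion passes to the limit.
\end{proof}

From now on, (U) denotes the property that $S(t)$ is bounded from $L^1(I)$ to $L^\infty(I)$ for every $t>0$.

\begin{lemma}\label{pole}
Let $h>0$ and $\eta\in(0,1)$. There is a function $\Psi\in L^1(I)$, finite on $I$, with the following property. If $\delta>0$ and $w$ is a free solution such that $\|w(0)\|_\infty\le1$ and $|w(t,1)|\le\delta$ for $0<t\le h$, then
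$$|w(h,x)|\le\Psi(x)\,\delta^{1-\eta}\qquad\mbox{for all }x\in I .$$
The same holds with the pole $-1$ in place of $1$. Under {\rm(U)}, $\Psi$ can be taken constant.
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. By Proposition \ref{free}(b), $w$ is holomorphic on the disc $|t-h|\le h/2$, with values in $C([-1,1])$. It is bounded there by a constant $C=C(a,h)\ge1$.

The function $f(t)=w(t,1)$ is bounded by $\delta$ on the radius $[h/2,h]$. In the disc slit along this radius, the harmonic measure of the slit tends to $1$ as $t\to h$. By the two-constants theorem there is $\rho=\rho(h,\eta)>0$ such that $|f(t)|\le C\delta^{1-\eta}$ for $|t-h|\le\rho$.

Let $g_m=\partial_t^mw(h)=A_0^mw(h)$. Cauchy's estimates give
$$|g_m(1)|\le C\delta^{1-\eta}\,m!\,\rho^{-m},\qquad\|g_m\|_\infty\le C\,m!\,(2/h)^m .$$
Since $g_m\in D(A_0)$, we have $g_m=g_m(1)+Jg_{m+1}$. By iteration,
$$w(h,x)=\sum_{m<n}g_m(1)\,\phi_m^+(x)+J^ng_n(x).$$
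The remainder is at most $C\,n!\,(2/h)^n\phi_n^+(x)$, which tends to $0$ by Lemma \ref{type}. So we can take $\Psi=C\Psi_\rho$. The other pole is treated in the same way.

Under (U), apply this result at time $h/2$ and use $\|w(h)\|_\infty\le C\|w(h/2)\|_1$.
\end{proof}

We can now treat free solutions. The estimate has to be pointwise, because the free solution given by Lemma \ref{transfer} depends on the chosen points.

\begin{lemma}\label{cut}
Let $T>0$ and $\eps\in(0,1)$. There is a function $\Theta\in L^1(I)$, finite on $I$, such that for every $k$ and every free solution $u$ with $u(0)=u_0\in L^\infty(I)$ and $z(u(T))\ge k$,
$$|u(T,x)|\le\Theta(x)\,e^{-(1-\eps)\lambda_{k+1}T}\,\|u_0\|_\infty\qquad\mbox{for all }x\in I .$$
Under {\rm(U)}, $\Theta$ can be taken constant.
\end{lemma}

\begin{proof}
We may assume $k\ge1$, $\|u_0\|_\infty=1$ and $u(T)\not\equiv0$.

\step1 \emph{Reduction to alternating signs.} Let $x_0<\dots<x_k$ consist of $k$ zeros of $u(T)$ and of one point where $u(T)\neq0$. The span of the eigenfunctions is dense in $H^1_a$, and $S(T)$ maps it onto itself. So it contains a function $g$ such that $S(T)g$ has alternating signs at $x_0,\dots,x_k$, and has the sign of $u(T)$ at the added point.

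It suffices to prove the estimate for the bounded data $u_0+\sigma g$ and to let $\sigma\to0^+$. After normalizing again, we may thus assume that $\|u_0\|_\infty=1$ and that $u(T)$ takes nonzero values of alternating signs at $x_0,\dots,x_k$.

Choose $\eta\in(0,1)$ with $(1-\eta)^3\ge1-\eps$. Put $t_0=(1-\eta)T$ and $\mathcal R=[t_0,T]\times[-1,1]$. Topological notions will be relative to $\mathcal R$. By Proposition \ref{free}(c) there is $p\in E_k$ with
\begin{equation}\label{delta}
\|u(t_0)-p\|_\infty\le\delta:=Ce^{-(1-\eta)^2\lambda_{k+1}T}.
\end{equation}

\step2 \emph{A maximum principle.} Let $w$ be a free solution with bounded datum at time $t_0$, and let $\sigma>0$. We claim that $w-\sigma t$ has no local maximum at a point $(t^*,x^*)\in\mathcal R$ with $t^*>t_0$.

At such a point $w_t\ge\sigma$. Since $w_t$ is continuous up to the poles, $(aw_x)_x(t^*,\cdot)>0$ near $x^*$. Also $aw_x=0$ at $(t^*,x^*)$, which for $x^*=\pm1$ is the boundary condition. So $w(t^*,\cdot)$ has a strict local minimum at $x^*$, a contradiction.

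\step3 \emph{A small nodal domain.} Let $D_i$ be the connected component of $\{u\ne0\}\cap\mathcal R$ that contains $(T,x_i)$. It is open, and $u=0$ on $\overline{D_i}\setminus D_i$. Maximize $|u|-\sigma(t-t_0)$ over $\overline{D_i}$, apply STEP.2 and let $\sigma\to0^+$. We find that $D_i$ meets $\{t=t_0\}$ and that
$$\sup_{D_i}|u|=\sup_{D_i\cap\{t=t_0\}}|u| .$$
Each point $(t_0,y)\in D_i$ with $y\in I$ can be joined to $(T,x_i)$ by a simple polygonal arc in $D_i$ that meets the sides of the rectangle only at its ends.

Suppose that $\sup_{D_i}|u|>\delta$ for all $i$. Choose $y_i\in I$ with $(t_0,y_i)\in D_i$ and $|u(t_0,y_i)|>\delta$. Consecutive arcs are disjoint, since $u$ has opposite signs on them. Hence $y_0<\dots<y_k$. By \eqref{delta}, $p$ has alternating signs at these points, contrary to Lemma \ref{minors}(b).

So $|u|\le\delta$ on one of the $D_i$, which we call $D$. Replacing $u$ by $-u$ if necessary, we have $0<u\le\delta$ on $D$.

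\step4 \emph{Cutting along $D$.} Let $\gamma\subset D$ be an arc as above. It splits $\mathcal R\setminus\gamma$ into two open sets $\mathcal R_-$ and $\mathcal R_+$, which contain the sides $x=-1$ and $x=1$ respectively. The functions
$$q_0=u\,\one_D,\qquad q_\pm=u\,\one_{\mathcal R_\pm\setminus D}$$
are continuous on $\mathcal R$, and their sum is $u$. Let $w_0,w_\pm$ be the free solutions that agree with $q_0,q_\pm$ at time $t_0$. They are continuous on $\mathcal R$ by Proposition \ref{free}(b). Their sum is also $u$, and $0\le w_0\le\delta$.

We claim that $w_\pm\le q_\pm$. Otherwise, for small $\sigma>0$, the function $w_\pm-q_\pm-\sigma(t-t_0)$ has a positive maximum at a point $\zeta$ with $t>t_0$. There are two cases.
\begin{itemize}
\item If $\zeta\in D\cup\mathcal R_\mp$, then $q_\pm=0$ near $\zeta$. So $w_\pm-\sigma t$ has a local maximum at $\zeta$.
\item If $\zeta\in\mathcal R_\pm\setminus D$, then $q_\pm=u-q_0\le u$ near $\zeta$, with equality at $\zeta$. So $w_\pm-u-\sigma t$ has a local maximum at $\zeta$.
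\end{itemize}
Both contradict STEP.2, and the claim follows.

The two nonnegative functions $q_\pm-w_\pm$ add up to $w_0-q_0\le\delta$, so each is at most $\delta$. Since $q_\pm$ vanishes on the side $x=\mp1$, we obtain
$$|w_\pm(t,\mp1)|\le\delta\qquad\mbox{for }t_0\le t\le T .$$
Lemma \ref{pole}, with $h=\eta T$, now gives
$$|u(T,x)|\le\delta+2\Psi(x)\,\delta^{1-\eta}\le C\big(1+\Psi(x)\big)\,e^{-(1-\eta)^3\lambda_{k+1}T},$$
where neither $C$ nor $\Psi$ depends on $k$ or $u$.
\end{proof}

We turn to the theorems, beginning with the estimate.

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $k$ zeros of $v(T)$ and any other point $x\in I$. Apply Lemma \ref{transfer} to these $k+1$ points, so that $\kappa=e^{(k+1)MT}$. The resulting free solution has at least $k$ zeros at time $T$. By Lemma \ref{cut},
\begin{equation}\label{point}
|v(T,x)|\le\kappa\,|u(T,x)|\le\kappa^2\,\Theta(x)\,e^{-(1-\eps)\lambda_{k+1}T}\,\|v_0\|_\infty .
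\end{equation}
Integrating in $x$ we get \eqref{main}. The last assertion follows from Proposition \ref{free}(a), on applying \eqref{main} with $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(a) If $z(v(T))=\infty$, then \eqref{main} holds for all $k$. Letting $k\to\infty$ we get $v(T)=0$, and so $v_0=0$ by backward uniqueness.

(b) By symmetry we may suppose that $\int_0^1(1-x)\,dx/a(x)=\infty$. We construct points $0=b_1<b_2<\dots$ tending to $1$. Given $b_n$, choose $\chi\in C_c^\infty(b_n,1)$ with
$$0\le\chi\le1,\qquad\|\chi'\|_1\le2,\qquad c:=\int_I\frac{(1-x)\chi(x)}{a(x)}\,dx\ge2n ,$$
and put $\psi_n(x)=c^{-1}\int_{-1}^x\chi/a$. Then $\psi_n\in D(A_0)$, $\psi_n\ge0$, $\psi_n=0$ on $(-1,b_n]$, and
$$\int_I\psi_n=1,\qquad\|A_0\psi_n\|_1\le\frac1n .$$
Next choose $b_{n+1}\in(\max\{b_n,1-1/n\},1)$ with $\int_{b_{n+1}}^1\psi_n\le1/n$.

Let $J_n=(b_n,b_{n+1})$. Define $v_0=(-1)^n$ on $J_n$ and $v_0=1$ on $(-1,0)$. Fix any $T$ and $\alpha$. Since $\|S(T)\psi_n-\psi_n\|_1\le T/n$, the numbers $m_n=\langle S(T)\one_{J_n},\psi_n\rangle$ tend to $1$. We have $(-1)^nv_0\ge\one_{J_n}-\one_{I\setminus J_n}$, so \eqref{comp} gives
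$$(-1)^n\langle v(T),\psi_n\rangle\ge e^{-MT}m_n-e^{MT}(1-m_n)>0$$
for all large $n$. Thus $v(T)$ takes both signs in every neighborhood of $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\step1 If $t>T_*$, then $\sum_ke^{-\lambda_kt}\|\omega_k\|_\infty<\infty$, because $k/\lambda_k\to0$. So $S(t)$ is bounded from $L^2$ to $L^\infty$ and, by duality, from $L^1$ to $L^2$. Conversely, if $S(t)$ is bounded from $L^2$ to $L^\infty$, then $\|\omega_k\|_\infty\le Ce^{\lambda_kt}$, and so $t\ge T_*$.

To prove (a), take $t\in(T_*,T)$. The state $v(t)$ is bounded by \eqref{comp}, and it is nonzero by backward uniqueness. Now apply Theorem \ref{T1}(a) on $(t,T)$.

\step2 Let $0<T<T_*$. The positive functionals $f\mapsto S(T)f(x)$ on $L^2(I)$ have norms that are locally bounded in $x\in I$. By STEP.1 these norms are unbounded, say near $x=1$. The sets
$$O_n^\pm=\big\{f\in L^2(I):\ S(T)f^\pm(x)>n\,S(T)f^\mp(x)\ \mbox{ for some }x\in(1-\tfrac1n,1)\big\}$$
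are open, where $f^\pm$ denote the positive and negative parts of $f$.

They are also dense. Let $f$ be bounded. We can choose $x\in(1-\frac1n,1)$ and $g\ge0$, with $\|g\|$ as small as we like, such that $S(T)g(x)>(n+1)\|f\|_\infty$. Since $(f+g)^+\ge g-\|f\|_\infty$ and $(f+g)^-\le\|f\|_\infty$, we have $f+g\in O_n^+$. In the same way $f-g\in O_n^-$.

By Baire's theorem $\bigcap_n(O_n^+\cap O_n^-)$ is a dense $G_\delta$ set. Let $v_0$ belong to it, and let $n\ge e^{2MT}$. By \eqref{comp},
$$\pm v(T)\ge e^{-MT}S(T)v_0^\pm-e^{MT}S(T)v_0^\mp ,$$
so $v(T)$ takes both signs in $(1-\frac1n,1)$. This proves (b).

\step3 We show that $T_*\ge B/2$. Let $0<B'<B$ and $t>T_*$. By symmetry we may suppose that $hA(1-h)\ln(1/h)\ge B'$ along a sequence $h\to0^+$. For such $h$ let $g=\min\{A^+/A(1-h),1\}$. Then
$$\|g\|^2\ge h,\qquad\int_Iag_x^2=\frac1{A(1-h)}\le\frac{h\ln(1/h)}{B'},\qquad\|g\|_1\le\frac{\|A\|_1}{A(1-h)} .$$
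Jensen's inequality, applied to the eigenfunction expansion of $g$, and STEP.1 give
$$h^{\frac12+\frac t{B'}}\le\|g\|\exp\Big(-\frac t{\|g\|^2}\int_Iag_x^2\Big)\le\|S(t)g\|\le C\|g\|_1\le C'h\ln\frac1h .$$
Letting $h\to0^+$ we obtain $t\ge B'/2$.

\step4 We show that $T_*\le2B$. Let $B<B'<\infty$ and $\theta>1$. For large $k$ put $\lambda=\lambda_k$ and $h=e^{-4\theta B'\lambda}$. Then
\begin{equation}\label{small}
(1-|y|)\,|A(y)|\le\frac1{4\theta\lambda}\qquad\mbox{for }1-h\le|y|<1 .
\end{equation}
Fix $x\in[1-h,1)$. If $\phi^+(x,s)=0$, then $g=\phi^+(\cdot,s)$ satisfies $-s\int_x^1|g|^2=\int_x^1a|g'|^2$. By \eqref{hardy} and \eqref{small}, $s$ is real and $s\le-\theta\lambda$.

Since $(1+x)\phi^+(x,r)\le\Phi(r)$, Lemma \ref{prod} applies to $\phi^+(x,\cdot)$. The reciprocals of the moduli of its zeros add up to $\tau(x)\le\tau(1-h)$. Therefore
$$e^{-C_\theta\lambda\tau(1-h)}\le\phi^+(x,-\lambda)\le1 .$$
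Recall that $\omega_k=\omega_k(1)\phi^+(\cdot,-\lambda)$ and $\|\omega_k\|=1$, and that $\tau(1-h)\to0$ as $k\to\infty$. It follows that $|\omega_k|\le h^{-1/2}e^{o(\lambda)}$ on $[1-h,1]$. The same holds on $[-1,-1+h]$.

For $|x|\le1-h$, the Cauchy--Schwarz inequality and \eqref{small} give
$$|\omega_k(x)-\omega_k(0)|\le\sqrt{\lambda|A(x)|}\le h^{-1/2}.$$
Hence $\ln\|\omega_k\|_\infty\le2\theta B'\lambda+o(\lambda)$, that is, $T_*\le2\theta B'$. Now let $\theta\to1$ and $B'\to B$.

\step5 For $a=1-x^2$ we have $B=0$. To obtain the other values, fix a nonzero function $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and $\nu\in(0,1]$. Let $a$ be even, smooth and positive in $I$, and given near $x=1$ by
$$a(x)=\frac{(1-x)^2}{\ell(\sigma)},\qquad\sigma=\ln\frac1{1-x},\qquad\ell(\sigma)=\sigma^{-2}+\sigma^{-\nu}\sum_{n\ge1}\chi(\sigma-2^n).$$
Both $1/\ell$ and its derivative grow at most polynomially. So $a\in C^1([-1,1])$ and $a(\pm1)=0$. Condition \eqref{H} holds because $\int^\infty\ell<\infty$. Moreover
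$$(1-x)A(x)=\int_1^\sigma e^{r-\sigma}\ell(r)\,dr+O(e^{-\sigma}).$$
This is $O(\sigma^{-\nu})$, and it is at least $c\,\sigma^{-\nu}$ at $\sigma=2^n+1$ for large $n$, with $c>0$. Thus $B=\infty$ if $\nu<1$, and $0<B<\infty$ if $\nu=1$. Finally, multiplying $a$ by a positive constant divides $T_*$ by that constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Here $T_*=0$, so (U) holds by STEP.1 of the previous proof, and $\Theta$ is constant in \eqref{point}. Let $\eta\in(0,\frac13)$. Apply \eqref{point} on $(\eta T,T)$ with $\eta$ in place of $\eps$, and use $\|v(\eta T)\|_\infty\le C\|v_0\|$. Since $k/\lambda_k\to0$, we find that $z(v(T))\ge k$ implies
$$\|v(T)\|\le C\,e^{-(1-3\eta)\lambda_{k+1}T}\,\|v_0\|,\qquad C=C(a,T,M,\eta).$$
If $0<\|v_0\|\le K\|v(T)\|$, this gives $(1-3\eta)\lambda_{k+1}T\le\ln(CK)$. The upper bound follows on taking $\eta$ small and then $K$ large.

For the lower bound take $\alpha=0$ and $v_0=\omega_n$, with $n=N((\ln K)/T)$. Then $\|v_0\|\le K\|v(T)\|$. By Sturm's comparison argument, $\omega_{j+1}$ vanishes inside each nodal interval of $\omega_j$. The boundary terms at $\pm1$ in that argument are zero, because the eigenfunctions are bounded. Hence $z(\omega_n)\ge n-1$.

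For $a=1-x^2$ we have $\lambda_{k+1}=k(k+1)$, so that $N(\lambda)\sim\sqrt\lambda$.
\end{proof}

\end{document}
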